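\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qry}{\mathrm{qry}}
\newcommand{\key}{\mathrm{key}}
\DeclareMathOperator{\MHSA}{MHSA}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\osc}{osc}

\title{On the Convergence of Self-Attention to Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-attention layer with $K^2$ heads can express any $K\times K$ convolution by assigning one head to each pixel shift, and trained layers often resemble this construction. Why does training find it? We prove that gradient flow from random initialization does so when the image is large and the position biases have a larger learning rate than the other weights. For uncorrelated pixels and an arbitrary target kernel, $K^2$ heads suffice: they lock onto the shifts of the kernel one at a time, and no shift is taken twice. This is a special case of a limit theorem for attention networks of any depth on data with summable correlations. Such a network trains like a convolutional network that grows by one shift at a time, for as long as the latter is non-degenerate. For one layer with correlated pixels and a generic target, we show that non-degeneracy always holds, and that a number of heads independent of the image size nearly matches the best convolution.
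\end{abstract}

\section{Introduction}

Self-attention \citep{vaswani} lets each pixel interact with all others and has no built-in preference for its neighbors. It can nevertheless replace convolution in vision models \citep{ramachandran}. \citet{cordonnier} gave an explanation in two parts. They proved that a layer with $K^2$ heads expresses any $K\times K$ convolution when each head attends to a different shift. They then observed that many heads of a trained network do attend to single shifts, and suggested that the network learns a convolution together with the pattern of its kernel.

The second part has remained largely empirical. The loss is not convex, attention starts out spread over the whole image, and the construction has no head to spare. Two heads could choose the same shift, or one head could average several. Existing training guarantees treat a single head, or orthogonal filters, or heads that are assigned to positions at initialization (Section~\ref{sec:related}).

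\textit{Does gradient-based training turn self-attention into convolution, and by what mechanism?}

\paragraph{Contributions.} We answer this question in the limit of a large number $T$ of pixels.
\begin{itemize}
\item[I.] For uncorrelated pixels, we prove that gradient flow from random initialization finds the construction of \citet{cordonnier}, for every kernel and with only $K^2$ heads (Theorem~\ref{thm:main}).
\end{itemize}
Position biases, values, queries and keys are all trained together, without regularization.
\begin{itemize}
\item[II.] We identify the limiting dynamics for general data, labels and depth. Each head is either negligible or attends to a single shift, and the network follows an explicit greedy algorithm that builds a CNN (Theorem~\ref{thm:limit}). For one layer and a generic target, this algorithm approaches the best convolution as the number of heads grows (Theorem~\ref{thm:corr}).
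\end{itemize}
The mechanism is simple. Before it specializes, a head moves like a Newtonian particle in a polyhedron that has one attracting wall per useful shift. Almost surely the particle hits exactly one wall. The head then locks onto that shift and learns its filter, which removes the wall for all the other heads.

Our results are asymptotic in $T$. For deep networks they rely on a non-degeneracy hypothesis about the limiting CNN. Theorems~\ref{thm:main} and~\ref{thm:corr} need no such hypothesis.

\section{Background on Attention and its Training}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean or Frobenius norm and inner product. Constants $c,C>0$ may change from line to line and never depend on $T$.

\subsection{The Multi-Head Self-Attention Layer}

Images and labels form a bounded stationary random field $(x_i,y_i)_{i\in\Z^2}$ of row vectors. Each query sees the shifts in $\Omega=\{-n,\dots,n\}^2$, and $T=|\Omega|$. For a single layer this is global attention from the center of an image with $T$ pixels. A layer maps a field $z$ to
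\begin{equation}\label{eq:mhsa}
\MHSA(z)_i=\sum_h\sum_{\delta\in\Omega}\softmax_\delta\!\big(\theta_{h,\delta}+\ip{z_iW^\qry_h}{z_{i+\delta}W^\key_h}\big)\,(z_{i+\delta}-\E z_0)\,W_h .
\end{equation}
Here $\theta_h\in\R^\Omega$ is a learned relative position bias, as in \citet{swin}. The values are centered, and the value and output projections are merged into one matrix $W_h$. The layer is \emph{position-only} if $W^\qry_h=W^\key_h=0$. We set
\[
a_h=\softmax(\theta_h),\qquad \kappa=\sum_h\big(|W_h^\qry|^2+|W_h^\key|^2\big).
\]

\subsection{Networks and their Convolutional Counterparts}

A network of depth $L$ and its loss are given by
\[
z^0=x,\qquad z^l_i=F_l\big(z^{l-1}_i,\MHSA_l(z^{l-1})_i,\phi\big),\qquad \cL=\E\,F_{L+1}(z^L_0,y_0,\phi).
\]
The maps $F_l$ are smooth and may contain residual connections, normalization and MLPs, with trainable parameters $\phi$. The depth, the widths and the number of heads $N_h$ are fixed.

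Replacing each $\MHSA_l$ by $\Conv_{M_l}(z)_i=\sum_{\delta\in\Z^2}(z_{i+\delta}-\E z_0)M_{l,\delta}$ gives a CNN with kernel $M\in\ell^1$ and loss $\ell(\phi,M)$. We call $(l,\delta)$ a \emph{tap}, $M_{l,\delta}$ its \emph{filter}, and $r_{l,\delta}=-\partial\ell/\partial M_{l,\delta}$ its \emph{residual}. When discussing one head we drop the index of its layer. We assume throughout that correlations are summable, in the following sense.

\medskip\noindent\textbf{Assumption A.} \emph{The map $(\phi,M)\mapsto(\nabla_\phi\ell,r)$ is Lipschitz on bounded sets, where both $M$ and $r$ lie in $\ell^1$.}\medskip

This holds at any depth when $(x_i,y_i)$ is a bounded function of i.i.d.\ noise near $i$, and more generally when the influences of the noise are summable (Appendix~\ref{app:grad}). It also holds for \emph{one-layer regression}. By this we mean $\cL=\frac12\E|\MHSA(x)_0-y_0|^2$ with centered data for which $\E x_\delta^\top x_0$ and $b_\delta=\E x_\delta^\top y_0$ are summable. In that case $r=b-\Sigma M$, where $\Sigma_{\delta,\delta'}=\E x_\delta^\top x_{\delta'}$.

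\subsection{Gradient Flow}

The biases follow $\dot\theta=-\eta\nabla_\theta\cL$, and all other parameters follow gradient flow with rate one. As $T\to\infty$ we require
\begin{equation}\label{eq:eta}
\log T\ll\eta\ll(T/\log T)^2,\qquad\text{and also }\eta\gg T\text{ unless the layers are position-only.}
\end{equation}
The initial biases are i.i.d.\ with a compactly supported density of bounded variation, for instance uniform or truncated normal. Adding a constant to them changes nothing, so we assume $\E e^{\theta_{h,\delta}(0)}=1$. The matrices $\sqrt\eta\,W_h(0)$ have i.i.d.\ centered Gaussian entries of any fixed positive variance. So do $\sqrt\eta\,W_h^\qry(0)$ and $\sqrt\eta\,W_h^\key(0)$ when present. These variables are independent, are drawn once for all $\delta\in\Z^2$, and are reused for every $T$. The vector $\phi(0)$ is fixed.

\paragraph{Remark about $\eta$.} In position-only one-layer regression, rescaling $W_h$ gives an equivalent flow with a single learning rate, values initialized at order one, and labels multiplied by $\sqrt\eta$. The lower bound on $\eta$ then says that the squared norms of the target filters are large compared with $\log T$.

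\section{Self-Attention Learns a Convolutional Layer}

We start with the setting of the expressivity theorem, where the target is a convolution.

\begin{theorem}\label{thm:main}
Consider one-layer regression with $\Sigma=\mathrm{Id}$ and $y=\Conv_{M^\star}(x)+\text{noise}$, where the noise is independent of $x$ and $M^\star$ is any $K\times K$ kernel. Let $N_h\ge K^2$. Almost surely there are $\bar s<\infty$ and an injective map $f$ from the support of $M^\star$ to the heads, both independent of $T$, with the following properties.
\begin{enumerate}
\item[(a)] Fix $s>\bar s$, put $t=sT/\sqrt\eta$, and let $T\to\infty$. At time $t$, head $f(\delta)$ gives attention probability $1-O(1/\eta)$ to the shift $\delta$ on every image, $W_{f(\delta)}\to M^\star_\delta$, and $W_h\to0$ for every other head. Moreover $\E|\MHSA(x)_0-\Conv_{M^\star}(x)_0|^2\to0$ uniformly over all later times.
\item[(b)] Suppose that the layer is position-only, $N_h=K^2$, and the $K^2$ filters are linearly independent. Then for every sufficiently large $T$, as $t\to\infty$,
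\[
a_{f(\delta),\delta}\to1,\qquad W_{f(\delta)}\to M_\delta^\star,
\]
and the excess loss is $O(1/t)$.
\end{enumerate}
\end{theorem}

The limit in (b) is exactly the construction in Lemma~1 of \citet{cordonnier}. The number of heads in (b) is minimal, because the filters of a position-only layer lie in the span of the $W_h$.

To describe the general case, we use the variables
\[
s=t\sqrt\eta/T,\qquad v_h=\sqrt\eta\,W_h,\qquad q_{h,\delta}=e^{-\theta_{h,\delta}} .
\]
A prime denotes $d/ds$ and a dot denotes $d/dt$. The initial values of $q_h$ and $v_h$ do not depend on $T$.

\paragraph{The growing CNN.} For a finite set $J$ of taps, a \emph{relaxation} is the gradient flow of $\ell$ in the variables $u=(\phi,(M_j)_{j\in J})$, with all other filters held at zero. Start with $s_0=0$, $J_0=\emptyset$ and all heads \emph{free}. Let $u_0$ be the limit of the relaxation from $\phi(0)$. For $k=0,1,\dots$ repeat the following steps.
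\begin{itemize}
\item \emph{Search.} From time $s_k$, each free head continues from its current state according to
\begin{equation}\label{eq:particle}
q_\delta'=-\ip{v}{r_\delta},\qquad v'=\sum_{\delta\in\Z^2}\frac{r_\delta}{q_\delta},
\end{equation}
where $r=r(u_k)$ is the residual of its layer.
\item \emph{Lock.} Let $s_{k+1}\le\infty$ be the first time at which some $q_{h,\delta}$ reaches zero. We call this a \emph{collision}. Head $h$ becomes \emph{locked} on $\delta$, and its tap is added to $J_k$ to form $J_{k+1}$.
\item \emph{Relax.} Let $u_{k+1}$ be the limit of the relaxation on $J_{k+1}$ started from $u_k$.
\end{itemize}
A relaxation is \emph{regular} if it converges to a strict local minimizer that is an isolated critical point in the variables $u$, and no filter in $J$ vanishes at any time $t\in(0,\infty]$. Let $s_\dagger$ be the first $s_k$ whose relaxation is not regular, with $s_\dagger=\infty$ if there is none.

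\begin{theorem}\label{thm:limit}
Almost surely, the following holds for every $k$ with $s_k<s_\dagger$.
\begin{enumerate}
\item[(i)] The time $s_{k+1}$ is finite if and only if some free head lies in a layer where $r(u_k)\ne0$. In that case the collision involves exactly one head and one shift, and the tap is not in $J_k$.
\item[(ii)] As $T\to\infty$, uniformly for $s$ in compact subsets of $(s_k,s_{k+1})$, the attention network converges to the CNN $u_k$. More precisely, $\kappa=O(1/\eta)$, every free head has $W_h=O(\eta^{-1/2})$, and $(\phi,(W_h)_{h\text{ locked}})\to u_k$. A head locked on $\delta$ has $a_{h,\delta}=1-O(1/\eta)$, and its other biases are $O(1)$.
\end{enumerate}
\end{theorem}

Nothing here assumes that the labels come from a convolution. The selected shifts do not depend on $T$, so the learned receptive field stays bounded as the window grows.

For one-layer regression, the growing CNN is a randomized form of orthogonal matching pursuit \citep{pati}. With correlated pixels it may select unhelpful shifts. It still succeeds given enough heads.

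\begin{theorem}\label{thm:corr}
Consider one-layer regression with $\Sigma\succeq\alpha\,\mathrm{Id}$ for some $\alpha>0$, and with filters that have at least two entries. Suppose that the best kernel $M^\star=\Sigma^{-1}b\in\ell^1$ is drawn with independent filters, each having a density. For almost every $M^\star$, almost surely $s_\dagger=\infty$, all heads lock on distinct shifts, and $u_{N_h}$ is the least-squares kernel on these shifts. Moreover, for every $\varepsilon>0$,
\[
\mathbb P\big(\ell(u_{N_h})>\ell(M^\star)+\varepsilon\big)\to0\qquad\text{as }N_h\to\infty .
\]
\end{theorem}

We now prove Theorem~\ref{thm:limit}. Theorem~\ref{thm:main} is deduced in Section~\ref{sec:hard} and Theorem~\ref{thm:corr} in Appendix~\ref{app:corr}.

\subsection*{Proof of the Limit Theorem}

We need three lemmas. The first compares the gradients of the attention network with those of a CNN. Its proof is in Appendix~\ref{app:grad}.

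\begin{lemma}\label{lem:grad}
Suppose that $\phi$ and all $W_h$ are bounded and $\kappa\le1$. Evaluate $\ell$ and $r$ at the kernel $M_{l,\delta}=\sum_{h\text{ in layer }l}a_{h,\delta}W_h$. Then $\nabla_\phi\cL=\nabla_\phi\ell+O(\kappa)$. For each head, with $\bar r=\sum_\delta a_\delta r_\delta$,
\begin{gather*}
-\nabla_W\cL=\bar r+O(\kappa),\qquad
-\partial_{\theta_\delta}\cL=a_\delta\big[\ip{W}{r_\delta-\bar r}+O(\kappa(1-a_\delta)|W|)\big],\\
|\nabla_{W^\qry}\cL|+|\nabla_{W^\key}\cL|=O\big(\sqrt\kappa\,(1-\max\nolimits_\delta a_\delta)|W|\big).
\end{gather*}
\end{lemma}

In the rescaled variables, with $\rho=T/\sum_{\delta\in\Omega}q_\delta^{-1}$, this gives
\begin{gather}
q_\delta'=-\rho\big[\ip{v}{r_\delta-\bar r}+O(\kappa(1-a_\delta)|v|)\big],\qquad
v'=\rho\sum_{\delta\in\Omega}\frac{r_\delta}{q_\delta}+O(T\kappa),\label{eq:scaled}\\
|\kappa'|\le C\,\frac T\eta\,\kappa\sum_h(1-\max\nolimits_\delta a_{h,\delta})\,|v_h|.\label{eq:kappa}
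\end{gather}

The second lemma explains why a head chooses a single shift. We identify filters with vectors in $\R^m$.

\begin{lemma}\label{lem:particle}
Let $0\ne r\in\ell^1(\Z^2;\R^m)$ and $\tau_0>0$. Let $q^0$ be bounded with $\inf q^0>0$, and suppose that the nonzero vectors $r_\delta/q^0_\delta$ are pairwise distinct. For Lebesgue-almost every $v^0$, the solution of \eqref{eq:particle} from $(q^0,v^0)$ ends at a finite time $\tau\ne\tau_0$. As $s\uparrow\tau$, exactly one coordinate $q_*$ tends to zero, and the others stay uniformly bounded away from $0$ and $\infty$. Moreover $r_*\ne0$, $|v|\to\infty$ and $v/|v|\to r_*/|r_*|$.
\end{lemma}

\begin{proof}
Let $U$ be the span of the $r_\delta$ and $d=\dim U$. The component of $v$ orthogonal to $U$ is constant and plays no role, so assume $v^0\in U$. Put $\xi(s)=\int_0^sv$. Then $q_\delta=q_\delta^0-\ip{\xi}{r_\delta}$ and
\[
\xi''=\nabla\Phi(\xi),\qquad \Phi(\xi)=-\sum_\delta\log\big(1-\ip{\xi}{r_\delta}/q^0_\delta\big).
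\]
The function $\Phi$ is smooth and convex on the open convex set $\Pi=\{\xi\in U:q_\delta>0\text{ for all }\delta\}$. The \emph{walls} $\{q_\delta=0\}$ are distinct hyperplanes, and only finitely many meet any bounded set.

The difference $\Delta$ of two solutions satisfies $\ip{\Delta}{\Delta''}\ge0$ by convexity of $\Phi$. Hence $|\Delta|$ is convex in $s$, and
\begin{equation}\label{eq:expand}
|\xi(s)-\tilde\xi(s)|\ge s\,|v^0-\tilde v^0|\qquad\text{as long as both solutions exist.}
\end{equation}

\emph{The speed.} Let $\nu=|v|$ and $\beta_\delta=\ip{v}{r_\delta}/q_\delta$. Differentiation gives
\[
(\nu^2/2)'=\sum\beta_\delta,\qquad(\nu^2/2)''=|v'|^2+\sum\beta_\delta^2 .
\]
So $\nu\nu''\ge\sum\beta_\delta^2$ wherever $\nu>0$. Either $\nu$ is nonincreasing, or from some time on $\nu\ge c$ and $\nu'\ge c$ for some $c>0$. Consider the second case, with constants that may depend on the trajectory.

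Choose a finite set $G$ with $\sum_{\delta\notin G}2|r_\delta|/q^0_\delta\le c/2$, and put $G(s)=G\cup\{\delta:q_\delta(s)<q^0_\delta/2\}$. Every added shift has $\ip{\xi}{r_\delta}>q^0_\delta/2$. Since $r\in\ell^1$ and $\nu$ is eventually increasing,
\[
|G(s)|\le C(1+|\xi|)\le C(1+s)\nu .
\]
The shifts outside $G(s)$ contribute at most $c\nu/2\le\nu\nu'/2$ to $\sum\beta_\delta=\nu\nu'$. Cauchy--Schwarz therefore gives $(\nu\nu'/2)^2\le|G(s)|\,\nu\nu''$, that is, $(-1/\nu')'\ge1/(C(1+s))$. Integrating,
\[
\frac1{\nu'(s)}\ge\int_s^\tau\frac{d\sigma}{C(1+\sigma)} .
\]
Thus $\tau<\infty$ and $\nu'\le C/(\tau-s)$, so $\nu$ grows at most logarithmically near $\tau$.

Combining the two cases gives two facts. If $\tau=\infty$, then $\nu$ is bounded. If $\tau<\infty$, then $\xi$ is $3/4$-H\"older on $[0,\tau]$, and $\xi(\tau)$ lies on a wall since otherwise the solution would extend.

\emph{A wall is hit.} If $\Pi$ is bounded, \eqref{eq:expand} shows that at most one $v^0$ has $\tau=\infty$. If $\Pi$ is unbounded, it contains a ray with some direction $e\in U\setminus\{0\}$. Then $\ip{e}{r_\delta}\le0$ for all $\delta$, with strict inequality for some $\delta_0$. If $\tau$ were infinite we would have $q_{\delta_0}\le C(1+s)$, hence $\ip ev'\le-c/(1+s)$. This contradicts the boundedness of $\nu$.

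\emph{Only one wall is hit.} Fix two walls and an integer $N$. Consider the $v^0$ for which $\xi(\tau)$ lies on both walls, $\tau\in[1/N,N]$, and the H\"older constant of $\xi$ is at most $N$. The pairs $(\tau,\xi(\tau))$ can be covered by $O(\epsilon^{-4/3}\epsilon^{-(d-2)})$ cells of duration $\epsilon^{4/3}$ and spatial diameter $\epsilon$. If two solutions end in the same cell and $\tau\le\tilde\tau$, then \eqref{eq:expand} gives
\[
\tau|v^0-\tilde v^0|\le|\xi(\tau)-\tilde\xi(\tilde\tau)|+|\tilde\xi(\tilde\tau)-\tilde\xi(\tau)|\le(1+N)\epsilon .
\]
These $v^0$ thus have measure $O(\epsilon^{2/3})$ for every small $\epsilon$, so they form a null set. The $v^0$ that hit a given wall at time $\tau_0$ are handled in the same way with $O(\epsilon^{-(d-1)})$ cells. Take the union over all walls and all $N$.

Finally, suppose that $\xi(\tau)$ lies on the wall $*$ alone. Then $\Phi(\xi)\to\infty$, and $|v|\to\infty$ because $|v|^2/2-\Phi(\xi)$ is conserved. The direction follows from $v=r_*\int q_*^{-1}ds+O(1)$.
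\end{proof}

The third lemma is an approximate conservation law. It ties the sharpness of a head to the size of its value matrix. Given a shift $*$, we call the biases $\theta_\delta$ with $\delta\ne*$ the \emph{background} of the head.

\begin{lemma}\label{lem:conserve}
Suppose that $\phi$, all $W_h$ and the background of a head are bounded, and that $T\kappa\le1$. Write $a=a_*$ and $\omega=a/(1-a)$. Then
\begin{equation}\label{eq:onehead}
\begin{gathered}
v'=Ta\,r_*+O(1),\qquad \theta_\delta'=O((1-a)|v|)\quad(\delta\ne*),\\
(\log\omega)'=(1-a)\big[Ta\ip{v}{r_*}+O(|v|)\big].
\end{gathered}
\end{equation}
Consequently $I=\omega+\log(T\omega)-|v|^2/2$ satisfies $I'=O(|v|)$.
\end{lemma}

\begin{proof}
We have $a_\delta=O((1-a)/T)$ for $\delta\ne*$. Since $\|r\|_1=O(1)$, it follows that $\bar r=ar_*+O((1-a)/T)$. Lemma~\ref{lem:grad} now gives the first two estimates, and it gives the right side of the third for $\theta_*'$. The difference $\theta_*'-(\log\omega)'$ is a weighted average of the other $\theta_\delta'$, which proves the third. Finally, $1+\omega=1/(1-a)$, so $I'=(1+\omega)(\log\omega)'-\ip v{v'}=O(|v|)$.
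\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(i)]
We must show that free heads avoid the exceptional set of Lemma~\ref{lem:particle} at every stage. Call a measurable set of states $(q,v)$ \emph{thin} if, for some finite-dimensional $Y\subset\ell^1(\Z^2;\R)$, it meets every coset of $Y\times\R^m$ in a Lebesgue-null set. By Fubini's theorem, $Y$ may be enlarged. We use three facts.

First, the initial state avoids each thin set almost surely. The coordinates of $q(0)$ are i.i.d.\ with a density of bounded variation, so a shift by $w\in\ell^1$ changes their law by at most $C\|w\|_1$ in total variation. If $w$ is an independent standard Gaussian in $Y$, then $(q(0)+\epsilon w,v(0))$ avoids the set almost surely. Let $\epsilon\to0$.

Second, the preimage of a thin set under the flow \eqref{eq:particle}, for fixed $r$ and fixed time, is thin. Indeed, enlarge $Y$ to contain $(\ip w{r_\delta})_\delta$ for all $w\in\R^m$. The flow then acts on each coset as a diffeomorphism between open subsets.

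Third, for fixed $r\ne0$ and $\tau_0$, the states at which the conclusion of Lemma~\ref{lem:particle} fails lie in a countable union of thin sets. Use $Y=\R\mathbf 1_{\{\delta\}}$ for a coincidence $r_\delta/q_\delta=r_{\delta'}/q_{\delta'}\ne0$, and $Y=0$ for the rest.

Now fix one of the countably many sequences of heads and taps for the first $k$ collisions. It determines $u_0,\dots,u_k$. When it occurs, $s_1,\dots,s_k$ are functions of the initial states of the $k$ heads involved. Condition on these states. Each remaining head is then moved by a fixed composition of flows from an independent initial state.

If the residual of its layer is zero, such a head does not collide in stage $k$. Otherwise the three facts show that it almost surely obeys Lemma~\ref{lem:particle}, and that its collision time has no atoms. By independence, ties have probability zero. The selected tap is new because $r(u_k)$ vanishes on $J_k$ and $r_*\ne0$.
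\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}(ii)]
Fix an initialization for which (i) holds, every collision is as in Lemma~\ref{lem:particle}, and $T^{-1}\sum_{\delta\in\Omega}e^{\theta_{h,\delta}(0)}\to1$ for all $h$. By \eqref{eq:eta} we can choose a threshold $V$ with
\[
\log T+\sqrt\eta\ll V^2\ll\eta .
\]
For large $T$, the definition of $I$ and the inequality $\log\omega\le\omega$ give
\begin{equation}\label{eq:sharp}
I=O(\sqrt\eta)\ \text{ and }\ |v|\ge V/4\quad\Longrightarrow\quad 1-a\le8/|v|^2 .
\end{equation}
For a locked head, the shift $*$ is always the one on which it is locked. We show by induction that there are times $\sigma_k\to s_k$ at which the following hold.
\begin{enumerate}
\item[(H1)] $\kappa=O(1/\eta)$. The state of each free head is within $o(1)$ of its state in the growing CNN at time $s_k$, in $\ell^\infty(\Omega)\times\R^m$.
\item[(H2)] Each locked head has a bounded background and $I=O(\sqrt\eta)$. The vector $u=(\phi,(W_h)_{h\text{ locked}})$ tends to the starting point of the relaxation on $J_k$.
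\item[(H3)] If $k\ge1$, the last head to lock has $\ip ve\ge V/2$, where $e$ is the unit vector along its residual $r_*(u_{k-1})$.
\end{enumerate}
For $k=0$ take $\sigma_0=0$. Assume the hypotheses for $k$, with $s_k<s_\dagger$. Suppose first that $s_{k+1}<\infty$, and let $h^*$ and $*$ be the head and the shift of the next collision. Let $\sigma\le s_{k+1}+1$ be maximal such that on $[\sigma_k,\sigma)$:
\begin{enumerate}
\item[(B1)] $\kappa<B/\eta$ and $|\phi|<B$. Locked heads have background bounded by $B$ and $V/4<|v|<B\sqrt\eta$.
\item[(B2)] The background of $h^*$ is bounded by $B$. The other free heads have all biases and $|v|$ bounded by $B$.
\item[(B3)] $|v_{h^*}|<V$.
\end{enumerate}
The constant $B$ is chosen to exceed, by a fixed margin, the corresponding bounds in (H1) and (H2), along the relaxation, and along the search on $[s_k,s_{k+1}]$. We show that $\sigma\to s_{k+1}$ and that only (B3) fails at $\sigma$. Before $\sigma$ we have $\|r\|_1=O(1)$, and $T\kappa\to0$ by \eqref{eq:eta}.

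\emph{Step 1: locked heads follow the relaxation.} Lemma~\ref{lem:conserve} keeps $I=O(\sqrt\eta)$ for the locked heads. It does so for $h^*$ too, which has $I=O(1)$ at $\sigma_k$. By \eqref{eq:sharp}, locked heads have $1-a\to0$ and $(1-a)|v|=O(1/V)$, so their backgrounds move by $o(1)$. Free heads have $|W|\le V/\sqrt\eta\to0$. Hence the kernel in Lemma~\ref{lem:grad} is within $o(1)$, in $\ell^1$, of the kernel that has the filters $W_h$ on the locked taps. In the original time scale this means
\[
\dot u=-\nabla\ell(u)+o(1).
\]
This perturbed flow stays within $o(1)$ of the regular relaxation, uniformly in time. To see this, note that $u_k$ has arbitrarily small neighborhoods that are components of sublevel sets, with $\nabla\ell\ne0$ on their boundaries. Each is invariant under the perturbed flow for large $T$, and Gr\"onwall's inequality covers the finite time needed to enter it.

Regularity now bounds $|W_h|$ below by a positive constant for all locked heads, except for the newest one during a short initial interval of $t$. On that interval $\ip{\dot W}{e}>0$, so (H3) keeps $|v|\ge V/2$. Thus the conditions of (B1) on $\phi$ and on locked heads hold with a margin. Since $T/\sqrt\eta\to\infty$, we also have $u\to u_k$ and $\|r-r(u_k)\|_1\to0$, uniformly on $[\sigma_k+\gamma,\sigma]$ for every $\gamma>0$.

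\emph{Step 2: free heads follow the search.} Fix $s^-\in(s_k,s_{k+1})$, and denote the state of a free head in the growing CNN by $(q^\infty,v^\infty)$. On $[s_k,s^-]$ we have $\inf q^\infty>0$, and $q^\infty-q(0)$ is bounded in $\ell^1$. So while $q$ is close to $q^\infty$,
\[
\rho=1+o(1)+O(\|q-q^\infty\|_\infty),\qquad \bar r=O(1/T).
\]
Comparing \eqref{eq:scaled} with \eqref{eq:particle}, Gr\"onwall's inequality shows that each free head stays within $o(1)$ of its limit up to time $\min(\sigma,s^-)$. After that, and until $\sigma$, the states of the free heads other than $h^*$ move at speed $O(1)$, with a constant independent of $s^-$.

\emph{Step 3: the colliding head locks.} Suppose $\sigma>s^-$ and consider $h^*$. Write $r_*(u_k)=ge$ with $g>0$ and $|e|=1$. Put $p=Ta$, $v_e=\ip ve$ and $\epsilon=q_*^\infty(s^-)$. By Lemma~\ref{lem:particle}, taking $s^-$ close to $s_{k+1}$ makes $\epsilon$ as small as we like, and gives at time $s^-$
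\[
p=1/\epsilon+o(1),\qquad v_e>1,\qquad |v|<2v_e .
\]
On $[s^-,\sigma]$ we have $r_*=ge+o(1)$. As long as $|v|\le2v_e$ and $p$ exceeds a constant independent of $s^-$, \eqref{eq:onehead} gives
\[
v_e'\ge0.9\,gp,\qquad|v'|\le1.1\,gp,\qquad(\log\omega)'\ge\tfrac14\,gp\,(1-a)|v| .
\]
Hence $p$, $v_e$ and $2v_e-|v|$ increase, and these inequalities persist until $\sigma$. We have $1/p=1/(T\omega)+1/T$, and $\omega=O(\eta)$ by the bound on $I$. Therefore
\begin{equation}\label{eq:lock}
\int_{s^-}^\sigma(1-a)|v|\,ds\le\frac4g\int\Big(\frac1{T\omega}+\frac1T\Big)\frac{d\omega}{\omega}\le\frac{4\epsilon}g+o(1).
\end{equation}
By \eqref{eq:onehead}, the background of $h^*$ moves by $O(\epsilon)+o(1)$. The time spent with $a\le1/2$ is at most twice the integral in \eqref{eq:lock}. While $a\ge1/2$ we have $v_e'\ge gT/4$, so that phase lasts at most $4V/(gT)\to0$. Thus $\sigma\le s^-+O(\epsilon)+o(1)$.

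\emph{Step 4: closing the induction.} Steps 1--3 show that $\int(1-\max_\delta a_{h,\delta})|v_h|\,ds=O(1)$ for every head. By \eqref{eq:kappa}, either $\kappa\equiv0$ or $\kappa$ grows by a factor at most $e^{O(T/\eta)}\to1$. So for $s^-$ close to $s_{k+1}$ and $T$ large, (B1) and (B2) hold with a margin at $\sigma$. It follows that (B3) fails at $\sigma$, and that
\[
s^-<\sigma\le s^-+O(\epsilon)+o(1).
\]
The definition of $\sigma$ does not involve $s^-$, so letting $s^-\uparrow s_{k+1}$ gives $\sigma\to s_{k+1}$. Set $\sigma_{k+1}=\sigma$. Step 2 and the bound on $\kappa$ give (H1). Steps 1 and 3 give (H2), since $|W_{h^*}|=V/\sqrt\eta\to0$. Finally, $v_e\ge|v|/2=V/2$ gives (H3).

If $s_{k+1}=\infty$ there is no $h^*$. Steps 1 and 2 and the bound on $\kappa$ then show that (B1) and (B2) persist up to any fixed time. In both cases, statement (ii) follows from Steps 1 and 2 and from \eqref{eq:sharp}.
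\end{proof}

\paragraph{Remark on finite samples.} In one-layer regression, replace $\cL$ by its average over $N\gg T^2\log T$ independent images. By Hoeffding's inequality, almost surely all empirical entries of $\Sigma$ and $b$ on $\Omega$ have error $o(1/T)$. The estimates for $W$ and $\theta$ in Lemma~\ref{lem:grad} then hold with $\kappa+o(1/T)$ in place of $\kappa$. The proof only needs these errors to be $o(1/T)$, so Theorem~\ref{thm:limit} still holds.

\section{Convergence to Hard Attention}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $r=M^\star-M$. In each relaxation the old filters stay at their target values, and the new one equals $(1-e^{-t})M^\star_\delta$, where $M^\star_\delta=r_\delta\ne0$. So every relaxation is regular, and $r(u_k)$ equals $M^\star$ outside $J_k$. By Theorem~\ref{thm:limit}(i), each collision uses one head and adds a new shift from the support of $M^\star$. Since $N_h\ge K^2$, collisions continue until the support is exhausted, at some time $\bar s$, and then stop. Now apply Theorem~\ref{thm:limit}(ii). The last claim holds because the loss is nonincreasing.
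\end{proof}

Part (b) concerns infinite time at fixed $T$ and needs a separate argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $S$ be the $K\times K$ square, let $S^c=\Omega\setminus S$, and index each head by its shift $h\in S$. Split the excess loss $\cE=\frac12\sum_\delta|r_\delta|^2$ as $\cE_S+\cE_{S^c}$. Put $\cD=-\dot\cE=|\nabla_W\cE|^2+\eta|\nabla_\theta\cE|^2$.

By Theorem~\ref{thm:limit}, the backgrounds are bounded by some $B$ for $s\in[\bar s+1,\bar s+2]$. On this interval the flow lies in the region
\begin{equation}\label{eq:region}
|W_h-M_h^\star|\le\zeta,\qquad1-a_{h,h}\le\zeta,\qquad|\theta_{h,j}|\le B+1\qquad(h,j\in S,\ j\ne h),
\end{equation}
where $\zeta$ is a small constant. We show that it never leaves.

In this region the $W_h$ are uniformly linearly independent. For $\delta\in S^c$ we have $r_\delta=-\sum_ha_{h,\delta}W_h$, hence $a_{h,\delta}\le C|r_\delta|$. It follows that $\dot W_h=\sum_{j\in S}a_{h,j}r_j+O(\cE_{S^c})$. The matrix $(a_{h,j})_{h,j\in S}$ is close to the identity, so
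\begin{equation}\label{eq:ES}
\cE_S\le C(\cD+\cE_{S^c}^2).
\end{equation}
For $s\in[\bar s+1,\bar s+2]$ we have $a_{h,\delta}=O(1/(\eta T))$ on $S^c$. Thus $\cE_{S^c}=O(1/(\eta^2T))$, and \eqref{eq:ES} gives $\dot\cE\le-c\,\cE+O(1/(\eta^2T))$. This interval lasts $T/\sqrt\eta\gg\log T$ in the original time scale. From its end $t_0$ onward, therefore,
\[
\cE=O\big(1/(\eta^2T)\big).
\]

\emph{Decay of the loss.} The mass $\mu_h=\sum_{\delta\in S^c}a_{h,\delta}$ is at most $C\sqrt{T\cE}=O(1/\eta)$. Consider the direction that raises every $\theta_{h,j}$ with $j\in S$ at unit rate and changes $W_h$ at rate $-\mu_hW_h$. It leaves $M_j$ fixed for $j\in S$ and changes $M_\delta$ at rate $-M_\delta$ for $\delta\in S^c$. The derivative of $\cE$ in this direction is $-2\cE_{S^c}$, so $\eta\,\cE_{S^c}^2\le C\cD$. Together with \eqref{eq:ES} and $\eta\cE\le1$, this gives
\begin{equation}\label{eq:loj}
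\cE_S\le C\cD,\qquad\eta\,\cE^2\le C\cD .
\end{equation}

\emph{Control of the competing shifts.} The sum $\sum_\delta\theta_{h,\delta}$ is conserved and is $O(T)$. So the mean of $\theta_{h,\delta}$ over $S^c$ is at least $-C-\theta_{h,h}/|S^c|$. Since $a_{h,\delta}\ge\frac12e^{\theta_{h,\delta}-\theta_{h,h}}$, Jensen's inequality gives
\[
e^{-2(1+1/|S^c|)\theta_{h,h}}\le\frac C{|S^c|}\sum_{\delta\in S^c}a_{h,\delta}^2\le C\cE .
\]
Hence $a_{h,j}\le C\cE^{1/3}$ for $j\in S\setminus\{h\}$. For these $j$, \eqref{eq:loj} yields
\[
|\dot\theta_{h,j}|=\eta\,a_{h,j}\,|\ip{W_h}{r_j-\dot W_h}|\le C\eta\,\cE^{1/3}\sqrt{\cD}\le C\sqrt\eta\;\cE^{-2/3}\,\cD .
\]
The total movement of $\theta_{h,j}$ after $t_0$ is thus at most $C\sqrt\eta\,\cE(t_0)^{1/3}=o(1)$. We also have
\[
1-a_{h,h}\le C\big(\sqrt{T\cE}+\cE^{1/3}\big),\qquad|W_h-M_h^\star|\le C\big(\sqrt{\cE}+\max\nolimits_j(1-a_{j,j})\big),
\]
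and both bounds are $o(1)$. So for large $T$ the flow stays in \eqref{eq:region} forever. Then \eqref{eq:loj} gives $\cE\le C/(\eta(t-t_0))$, and the last display gives the stated limits.
\end{proof}

\section{Related Work}\label{sec:related}

\citet{li} extended the construction of \citet{cordonnier} to patch inputs and studied the number of heads it requires. \citet{convit} use the construction as an initialization, and \citet{raghu} document local heads in trained vision transformers. These works do not analyze training dynamics.

Two training results concern convolutional structure directly, both for a single position-only head. \citet{jelassi} prove that such a head learns the spatial grouping of patches in a structured classification model. \citet{zhang} obtain sharp rates on Gaussian inputs for teachers that apply one value matrix to an average of tokens, which covers convolution on disjoint patches with average pooling. A general kernel has a different filter at each shift, so several heads must divide the shifts among themselves.

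The closest work is that of \citet{yuksel}. Their regression model is the position-only objective of Theorem~\ref{thm:main}, restricted to orthogonal filters with distinct norms. They analyze a competitive phase from nearly symmetric initializations and a cooperative phase from initializations near a saddle. We work in a different regime, in which the initial randomness separates the heads. This lets us follow the whole trajectory for arbitrary filters, and treat correlated inputs, content-based scores and depth. \citet{chen} show that heads with relative position biases become copiers, under staged training and an initialization that favors one position per head. For a single head, \citet{zucchet} study the plateau that precedes sparse attention, and \citet{varre} show that joint training of values and logits polarizes the softmax.

The alternation between a slow search and a fast fit is known from saddle-to-saddle dynamics at small initialization. It was linked to matching pursuit by \citet{gissin} and established for diagonal linear networks by \citet{pesme}. \citet{boix} treat transformers with diagonal weights under non-degeneracy assumptions similar in spirit to our regularity. \citet{kunin} formulate the alternation for two-layer networks and leave its general justification open. In our setting the small parameter is the initial attention probability $1/T$, and the search is the second-order system \eqref{eq:particle}. Lemma~\ref{lem:particle} is analogous to the improbability of collisions in celestial mechanics \citep{saari}.

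\section{Conclusion}

We proved that, on large images, gradient flow from random initialization turns a multi-head self-attention layer into a convolution. Each active head selects one shift, no shift is selected twice, and for uncorrelated pixels $K^2$ heads recover any $K\times K$ kernel. Deep networks follow the same mechanism as long as the limiting CNN is regular.

Three questions remain open. Our proofs give no explicit threshold for $T$. We have not shown that regularity is generic for deep networks. Finally, content-based scores are trained but stay small under \eqref{eq:eta}, so explaining the content-based heads seen in deeper layers will require a regime in which the two kinds of scores compete.

\appendix

\section{Gradients and Summable Correlations}\label{app:grad}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
A stationary field is determined by its value at pixel $0$, so we view each layer as a map on $L^\infty$ of the underlying probability space. On bounded sets, the content scores and their derivatives in $z$ are $O(\kappa)$. The attention probabilities in \eqref{eq:mhsa} are therefore $\tilde a_\delta=a_\delta(1+O(\kappa))$, with derivatives in $z$ of size $O(\kappa a_\delta)$. Hence $\MHSA_l$ and $\Conv_{M_l}$ are $O(\kappa)$-close in $C^1$, uniformly in $T$ and $\theta$.

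By the chain rule, the features of the two networks differ by $O(\kappa)$ in $L^\infty$. The derivatives of their losses with respect to the output of the $l$-th attention or convolution are bounded functionals on $L^\infty$, and they differ by $O(\kappa)$ in norm. The same holds for the derivatives with respect to each $z^l$, which gives the claim for $\phi$.

It remains to apply these functionals to the derivatives of the layer output. The derivative in $W$, in the direction $H$, is $\sum_\delta\tilde a_\delta(z_\delta-\E z_0)H$. The derivative in the score of $\delta$ is $\sum_{\delta'\ne\delta}\tilde a_\delta\tilde a_{\delta'}(z_\delta-z_{\delta'})W$. These give the formulas for $W$ and $\theta_\delta$. The last bound follows because each score has derivative $O(\sqrt\kappa)$ in $W^\qry$ and $W^\key$, and $\sum_\delta a_\delta(1-a_\delta)\le2(1-\max_\delta a_\delta)$.
\end{proof}

We next verify Assumption A for deep networks. Let $(\zeta_i)_{i\in\Z^2}$ be i.i.d. For a function $f$ of $\zeta$, let $\osc_if$ be the largest change in $f$ caused by changing $\zeta_i$ alone. Put $\|f\|_{\mathcal A}=\sup|f|+\sum_i\osc_if$.

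\begin{lemma}
Suppose that $(x_i,y_i)=f((\zeta_{i+j})_j)$ with $\|f\|_{\mathcal A}<\infty$. Then Assumption A holds for every network.
\end{lemma}

\begin{proof}
The norm $\|\cdot\|_{\mathcal A}$ is submultiplicative and invariant under shifts. So products, centering, and convolution with an $\ell^1$ kernel are Lipschitz on bounded sets. Composition with a smooth map $F$ preserves bounded sets. It is also Lipschitz on them, since $F(f)-F(g)=(f-g)\tilde F(f,g)$ with $\tilde F$ smooth.

The features $z^l$ of the CNN, and the backpropagated gradients $G^l$ at the outputs of its convolutions, are built from finitely many such operations. They are therefore Lipschitz in $(\phi,M)$ on bounded sets, and so is $\nabla_\phi\ell$. The residual is $r_{l,\delta}=-\E[(z^{l-1}_\delta-\E z_0^{l-1})^\top G^l_0]$.

Revealing the $\zeta_i$ one at a time and using the orthogonality of martingale differences gives $|\mathrm{Cov}(f,g)|\le\sum_i\osc_if\,\osc_ig$. The sum of this bound over all shifts of $f$ is at most $\|f\|_{\mathcal A}\|g\|_{\mathcal A}$. So $r_l$ is a bounded bilinear function of $(z^{l-1},G^l)$ with values in $\ell^1$.
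\end{proof}

\section{Correlated Pixels}\label{app:corr}

We prove Theorem~\ref{thm:corr}. For finite $J$, let $\Sigma_J$ be the corresponding principal block of $\Sigma$. Let $M^J=\Sigma_J^{-1}b_J$ be the least-squares kernel on $J$, and let $r^J$ be its residual.

\paragraph{Regularity.} Fix $J$ and $J^+=J\cup\{j\}$ with $j\notin J$. The vector $b_{J^+}$ has a density, because it equals $\Sigma_{J^+}M^\star_{J^+}$ plus an independent term. In particular $r^J_j\ne0$ almost surely. The relaxation is
\[
M(t)=M^{J^+}+e^{-t\Sigma_{J^+}}(M^J-M^{J^+}).
\]
It converges to the unique critical point and is linear in $b_{J^+}$.

For each $t\in(0,\infty]$ and $\delta\in J^+$, the map $b_{J^+}\mapsto M_\delta(t)$ is onto $\R^m$. For $\delta\in J$, take $b_{J^+}=\Sigma_{J^+}M$ with $M$ supported on $J$, so that $M(t)\equiv M$. For $\delta=j$, take $b_J=0$. Then $M_j(t)$ is the image of $b_j$ under a diagonal block of the positive definite matrix $(\mathrm{Id}-e^{-t\Sigma_{J^+}})\Sigma_{J^+}^{-1}$.

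So the pairs $(t,b_{J^+})$ with $0<t<\infty$ and $M_\delta(t)=0$ form a manifold of codimension $m\ge2$, whose projection on $b_{J^+}$ is null. For $t=\infty$ the condition defines a proper subspace. A countable union over $J$, $j$ and $\delta$ shows that, for almost every $M^\star$, all relaxations are regular and all residuals $r^J$ are nonzero. By Theorem~\ref{thm:limit}(i), all heads lock.

\paragraph{Bounds on the residual.} We use Wiener's lemma for matrices \citep{baskakov}: if a block matrix $A$ indexed by $\Z^2$ is invertible on $\ell^2$ and $\sum_\delta\sup_i|A_{i,i+\delta}|<\infty$, then $A^{-1}$ has the same summability property. Apply it to the block diagonal matrix formed by all the $\Sigma_J$, placed on disjoint translates of the sets $J$, with the identity elsewhere. This bounds $\Sigma_J^{-1}$ on $\ell^1$ uniformly in $J$. Hence $R=\sup_J\|r^J\|_1<\infty$.

Next, $\ell(M^J)-\ell(M^\star)=\frac12\ip{r^J}{M^\star}$. So an excess loss above $\varepsilon$ implies $\|r^J\|_\infty\ge g:=2\varepsilon/\|M^\star\|_1$. Finally, for $J\subset J'$, orthogonality gives
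\begin{equation}\label{eq:drop}
\|r^J-r^{J'}\|_\infty^2\le2\|\Sigma\|\,\big(\ell(M^J)-\ell(M^{J'})\big).
\end{equation}
Let $r(s)$ be the right-continuous residual of the growing CNN. Let $[q_-,q_+]\subset(0,\infty)$ contain the support of the initial $q_{h,\delta}$.

\begin{lemma}\label{lem:fast}
There are $\lambda>1$ and $\gamma,V_0>0$, depending only on $g,R,q_\pm$, with the following property. Let $V\ge V_0$ and $r^0=r(1/(\lambda V))$. Suppose that some head has $|v(0)-Ve|\le1$, where $|e|=1$ and $\ip e{r^0_{\delta_0}}\ge g/2$ for some $\delta_0$. Then $\|r(s)-r^0\|_\infty>\gamma$ for some $s$ in the window $[1/(\lambda V),\lambda/V]$.
\end{lemma}

\begin{proof}
Suppose not. We choose $\lambda$ large, then $\gamma$ small, then $V_0$ large. Follow the head until the time $\sigma$ at which $\min_\delta q_\delta$ first equals $1/V$. For $s\le\min(\sigma,\lambda/V)$ we have $|v'|\le RV$, so $|v-Ve|\le1+R\lambda$ and
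\[
\big|q_\delta(s)-q_\delta(0)+Vs\ip e{r_\delta^0}\big|\le2R/\lambda+\lambda\gamma+O(1/V)\le q_-/8 .
\]
Applying this to all $\delta$ shows that $\sigma>1/(\lambda V)$. Applying it to $\delta_0$ shows that $\sigma<\lambda/(2V)$.

Let $G=\{\delta:q_\delta(\sigma)\le q_-/2\}$. Each $\delta\in G$ has $\ip e{r^0_\delta}\ge2c_0$, where $c_0=q_-/(4\lambda)$. So $|G|\le R/(2c_0)$. Taking $\gamma\le c_0$, we have $\ip e{r_\delta(s)}\ge c_0$ for $\delta\in G$ throughout the window. We show that the head locks on a shift of $G$ within the window. That is a contradiction, because locking sets the residual of the shift to zero.

Follow the head from $\sigma$ until it locks, or the window ends, or the distance $\int_\sigma^s|v|$ reaches $q_-/(4R)$. During this period $q_\delta\ge q_-/4$ outside $G$. With $P=\sum_{\delta\in G}1/q_\delta$ and $v_e=\ip ve$, equation \eqref{eq:particle} gives
\[
v_e'\ge c_0P-C,\qquad|v'|\le RP+C,\qquad\Big(\frac{|v|^2}2+\sum_{\delta\in G}\log q_\delta\Big)'=O(|v|).
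\]
In particular $v_e\ge V/2$, so for large $\lambda$ the distance would be reached before the window ends.

While $|v-v(\sigma)|\le c_0V/(2R)$, the coordinate that equals $1/V$ at time $\sigma$ decreases at rate at least $c_0V/3$. This phase therefore covers a distance $O(1/V)$. If it ends before the head locks, then $\int_\sigma^s P\ge cV$, and hence $v_e\ge(1+c)V$ from then on. The third relation now gives $\log P\ge c|v|^2$, so $v_e'\ge|v|^3$. The remaining distance is at most $\int_V^\infty v_e^{-2}\,dv_e=1/V$. The total distance is $O(1/V)<q_-/(4R)$, so the period ends with the head locking on a shift of $G$.
\end{proof}

\paragraph{End of the proof.} Choose finitely many speeds $V\ge V_0$ with disjoint windows, their number exceeding $2\|\Sigma\|\ell(0)/\gamma^2$. Choose a finite set of unit vectors $e$ such that every unit vector has inner product at least $1/2$ with one of them. As $N_h\to\infty$, with probability tending to one, each pair $(V,e)$ has a head with $|v(0)-Ve|\le1$.

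On this event, suppose that the final excess loss exceeds $\varepsilon$. Then $\|r(s)\|_\infty\ge g$ at all times, so Lemma~\ref{lem:fast} applies in every window. By \eqref{eq:drop}, the loss falls by at least $\gamma^2/(2\|\Sigma\|)$ in each of them. The total decrease exceeds $\ell(0)$, which is impossible. \qed

\end{document}
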